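\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\Sites}{\mathbb{C}}
\newcommand{\States}{\mathbb{S}}

\begin{document}

\title[Invariant histories by interleaving]{Invariant histories of commutative automata\\ by interleaving two synchronous trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let the sites of a network be updated by a deterministic rule $f$, in any order and any number at a time. The \emph{history} of a site is the list of its successive states, with consecutive repetitions removed. G\'acs proved that $f$ is \emph{commutative} exactly when it is monotonic and has \emph{invariant histories}: the order of updating affects only how far each site gets through a list fixed by the initial configuration.

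We give a short, self-contained proof of this theorem, for arbitrary sets of sites and states and without assuming locality. Take two configurations one asynchronous step apart, and interleave their synchronous trajectories. If $f$ is commutative, no site changes twice in a row in the interleaved sequence, so dropping every second term loses nothing from any history.
\end{abstract}

\maketitle

\section{Introduction}\label{s.intro}

Let $\Sites$ be a set of \emph{sites} and $\States$ a set of \emph{states}. Either may be infinite. A \emph{configuration} is an element of $\States^{\Sites}$, and a \emph{transition function} is any map $f:\States^{\Sites}\to\States^{\Sites}$. The notions below are those of G\'acs~\cite{Gacs}, with one addition, an arrow for a single step.

Updating a set $E$ of sites turns the configuration $\xi$ into
\[
 f(\xi,E)(x)=\begin{cases} f(\xi)(x) &\text{for } x\in E,\\
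                           \xi(x)    &\text{for } x\notin E.\end{cases}
\]
We write $\xi\to\xi'$ if $\xi'=f(\xi,E)$ for some $E$, finite or not. Thus
\begin{equation}\label{e.step}
 \xi\to\xi' \quad\Longleftrightarrow\quad
 \xi'(x)\in\{\xi(x),\,f(\xi)(x)\}\ \text{ for every site } x.
\end{equation}
A \emph{trajectory} $\eta$ is a sequence $\eta_0\to\eta_1\to\eta_2\to\cdots$. It is \emph{synchronous} if $\eta_{t+1}=f(\eta_t)$ for all $t$. Every finite chain of steps extends to a trajectory. The \emph{effective age} of a site counts its changes:
\[
 \tau(x,t,\eta)=\#\{s : 0\le s<t,\ \eta_{s+1}(x)\ne\eta_s(x)\}.
\]
The function $f$ has \emph{invariant histories} if some function $\zeta$ satisfies
\begin{equation}\label{e.invar}
 \eta_t(x)=\zeta\bigl(x,\tau(x,t,\eta),\eta_0\bigr)
\end{equation}
for all trajectories $\eta$, sites $x$ and times $t$.

A site $x$ is \emph{free} in $\xi$ if $f(\xi)(x)\ne\xi(x)$, and $L(\xi)$ denotes the set of free sites. The function $f$ is \emph{monotonic} if a free site stays free until it changes: whenever $\xi\to\xi'$, each $x\in L(\xi)$ with $\xi'(x)=\xi(x)$ belongs to $L(\xi')$. It is \emph{commutative} if
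\begin{equation}\label{e.commut}
 f(f(\xi,A),B)=f(\xi,A\cup B)
\end{equation}
for every $\xi$ and all disjoint $A,B\subseteq L(\xi)$. Outside $B$, the two sides of \eqref{e.commut} agree for any $f$.

In applications $f$ is usually \emph{local}: each $x$ has a finite set $N(x)$ of sites whose states determine $f(\xi)(x)$. Commutativity can then be tested on pairs of sites \cite[Lemma~1.4]{Gacs}. We include this test because it is how the theorem is applied. The proof of the theorem does not use it.

\begin{lemma}\label{l.local}
If $f$ is local and \eqref{e.commut} holds for all $\xi$ and all disjoint one-element sets $A,B\subseteq L(\xi)$, then $f$ is commutative.
\end{lemma}

\begin{proof}
For $A\subseteq L(\xi)$ we must show
\begin{equation}\label{e.persist}
 f(f(\xi,A))(x)=f(\xi)(x)\quad\text{for all } x\in L(\xi)\setminus A.
\end{equation}
Replacing $A$ by $A\cap N(x)$ does not affect the left side, so it suffices to treat finite $A$, by induction from $A=\emptyset$. Assume \eqref{e.persist} for $A$, put $\xi'=f(\xi,A)$, and take distinct $x,y\in L(\xi)\setminus A$. By \eqref{e.persist}, both are free in $\xi'$, and $f(\xi,A\cup\{y\})=f(\xi',\{y\})$. The hypothesis at $\xi'$ gives $f(f(\xi',\{y\}))(x)=f(\xi')(x)=f(\xi)(x)$, which is \eqref{e.persist} for $A\cup\{y\}$.
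\end{proof}

Our subject is the main theorem of \cite{Gacs}, numbered 1.6 there. The simulation and undecidability results of that paper are separate, and we do not treat them.

\begin{theorem}[G\'acs]\label{t.main}
For any sets $\Sites,\States$ and any $f:\States^{\Sites}\to\States^{\Sites}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is commutative;
\item[(b)] $f$ is monotonic and has invariant histories.
\end{enumerate}
\end{theorem}

The work lies in deriving invariant histories from (a). G\'acs defines a two-part domination relation between trajectories. By an induction and a limit he constructs a dominating trajectory with a larger first update set, checking domination through recurrences for $\tau$ and a case analysis. He then iterates the construction.

He also notes that the theorem can be derived from results on confluence, such as those of Huet~\cite{Huet}. Keller~\cite{Keller} had obtained determinacy results for asynchronous systems from confluence, and such results go back to Muller and Bartky~\cite{MB} and to Karp and Miller~\cite{KM}. A recent relative for graph rewriting is \cite[Proposition~11]{ACDM}. Confluence of $\to$ alone does not give invariant histories (see Remarks~\ref{r.final}). One can complete that route by attaching to each site a record of its past, proving the diamond property for the enlarged system, passing to confluence, and comparing records.

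The proof below needs no domination relation, recurrences for $\tau$, enlarged system or confluence theorem. It starts from the implication
\begin{equation}\label{e.triangle}
 \xi\to\xi'\quad\Longrightarrow\quad\xi'\to f(\xi).
\end{equation}
This is the triangle (or angle) property of Takahashi~\cite{Tak}. Iterating it is a known technique in rewriting, closely tied to the Z-property of Dehornoy and van Oostrom; see~\cite{vO}. The two easy implications, from (b) to (a) and from (a) to monotonicity, follow the ideas of \cite[Lemmas~2.1 and~2.2]{Gacs}. Our contribution is the parity argument of Lemma~\ref{l.interleave}, which reads the histories directly off \eqref{e.step} and \eqref{e.triangle} and replaces the whole domination argument. We have not seen it elsewhere.

\section{Interleaving yields invariant histories}

\begin{lemma}\label{l.necess}
A monotonic $f$ with invariant histories is commutative.
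\end{lemma}

\begin{proof}
Let $A,B\subseteq L(\xi)$ be disjoint, let $\xi'=f(\xi,A)$, and let $x\in B$. Then $\xi'(x)=\xi(x)$, so $x$ is free in $\xi'$ by monotonicity. Hence $x$ changes exactly once along $\xi\to\xi'\to f(\xi')$, as it does along $\xi\to f(\xi)$. By \eqref{e.invar}, $f(\xi')(x)=\zeta(x,1,\xi)=f(\xi)(x)$, which is \eqref{e.commut} at $x$.
\end{proof}

\begin{lemma}\label{l.triangle}
A commutative $f$ satisfies \eqref{e.triangle} and is monotonic.
\end{lemma}

\begin{proof}
Let $\xi\to\xi'$. Split $L(\xi)$ into the set $A$ of sites that change in this step and the rest, $B$. Then $\xi'=f(\xi,A)$, so
\[
 f(\xi',B)=f(\xi,L(\xi))=f(\xi).
\]
This gives $\xi'\to f(\xi)$. For $x\in B$ it also gives $f(\xi')(x)=f(\xi)(x)\ne\xi(x)=\xi'(x)$, so $x$ is free in $\xi'$.
\end{proof}

Fix a site $x$. A \emph{run} of a sequence of configurations is a maximal interval of indices on which the state of $x$ is constant. The \emph{history} of the sequence lists the states of $x$ in order, one for each run. A subsequence that meets every run has the same history as the whole sequence.

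\begin{lemma}\label{l.interleave}
If $f$ satisfies \eqref{e.triangle} and $\xi\to\xi'$, then the trajectories
\[
 \xi,\ f(\xi),\ f^2(\xi),\ \dots
 \qquad\text{and}\qquad
 \xi,\ \xi',\ f(\xi'),\ f^2(\xi'),\ \dots
\]
have the same history.
\end{lemma}

\begin{proof}
Consider the interleaved sequence
\[
 (\alpha_0,\alpha_1,\alpha_2,\dots)
 =\bigl(\xi,\ \xi',\ f(\xi),\ f(\xi'),\ f^2(\xi),\ f^2(\xi'),\ \dots\bigr),
\]
in which $\alpha_{n+2}=f(\alpha_n)$. By \eqref{e.triangle}, $\alpha_n\to\alpha_{n+1}$ implies $\alpha_{n+1}\to\alpha_{n+2}$. So $\alpha_n\to\alpha_{n+1}$ for all $n\ge0$, which by \eqref{e.step} gives
\begin{equation}\label{e.neighbor}
 \alpha_{n+1}(x)\in\{\alpha_n(x),\,\alpha_{n+2}(x)\}.
\end{equation}
Thus no positive index is a run by itself, and every run contains $0$ or two consecutive indices. The subsequences with indices $0,2,4,\dots$ and $0,1,3,5,\dots$ therefore both meet every run. These are the two given trajectories.
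\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
By Lemmas~\ref{l.necess} and~\ref{l.triangle}, we need only derive invariant histories from \eqref{e.triangle}. Number runs from $0$. Let $\zeta(x,u,\xi)$ be the state of $x$ on run $u$ of the synchronous trajectory from $\xi$, or $\xi(x)$ if there is no such run.

Given a trajectory $\eta$, let
\[
 \eta^{(t)}=\bigl(\eta_0,\ \dots,\ \eta_t,\ f(\eta_t),\ f^2(\eta_t),\ \dots\bigr).
\]
The trajectories $\eta^{(t)}$ and $\eta^{(t+1)}$ agree up to time $t$. From time $t$ on, they are the two trajectories of Lemma~\ref{l.interleave} for the step $\eta_t\to\eta_{t+1}$. So they have the same history, and hence every $\eta^{(t)}$ has the history of the synchronous trajectory $\eta^{(0)}$. In $\eta^{(t)}$, time $t$ lies in run number $\tau(x,t,\eta)$, and the state of $x$ there is $\eta_t(x)$. This is \eqref{e.invar}.
\end{proof}

\begin{remarks}\label{r.final}\
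\begin{enumerate}
\item G\'acs's proof also shows that for commutative $f$ synchronous updating is fastest: $\tau(x,s,\eta)\le\tau(x,s,\eta^{(0)})$. The interleaving gives this too. By \eqref{e.neighbor}, the terms $\alpha_0,\alpha_2,\dots,\alpha_{2n}$ meet every run of $\alpha_0,\alpha_1,\dots,\alpha_{2n}$. So they show at least as many changes at $x$ as the terms $\alpha_0,\alpha_1,\alpha_3,\dots,\alpha_{2n-1}$. Hence $\tau(x,s,\eta^{(t)})$ is nonincreasing in $t$, and at $t=s$ it equals $\tau(x,s,\eta)$.

\item Confluence of $\to$ means that any two configurations reachable from a common one can both reach a common one. To see that it does not imply invariant histories, take two sites, $\States=\mathbb{Z}/3\mathbb{Z}$ and $f(a,b)=(1,a+1)$. Every configuration reaches $(1,2)$ in two synchronous steps, so $\to$ is confluent. From $(0,0)$, synchronous updating gives the second site the history $0,1,2$. If we begin instead with an update of the first site alone, its history is $0,2$.
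\end{enumerate}
\end{remarks}

\end{document}
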